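# The Limit of AdaScale: Exact Optimal Training Curves under the PL Condition and One-Sided Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaScale SGD multiplies the learning rate by a gain ratio that depends on the gradient's variance. Its authors ask whether another algorithm could do as well in fewer iterations. We answer the worst-case form of this question for the training objective.

The analysis of AdaScale uses three inequalities: the Polyak–Łojasiewicz (PL) condition, a variance bound, and the upper half of smoothness. For problems satisfying these inequalities, with unrestricted dimension and concave kinks allowed, we determine the minimax error *exactly*, for every number of iterations and every sequence of batch sizes. The optimal method is SGD, and its learning rate is the best single-batch rate times AdaScale's gain at the worst-case gradient norm. The lower bound covers all algorithms that use each batch once.

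When the variance is constant and the scale meets the condition of the original analysis, AdaScale with exact gains and one tuned schedule wastes at most $\frac32\kappa+\log(\varepsilon_0/\varepsilon)+1$ iterations in reducing the error from $\varepsilon_0$ to $\varepsilon$. Here $\kappa$ is the condition number. With two-sided smoothness and $\kappa>48$, the minimax lower bound still holds after dividing the smoothness constant by 48.

## 1 Introduction

Data parallelism trades computation for time. Each added batch makes the gradient estimate more accurate, which permits longer steps and therefore fewer of them. The returns diminish, and a scaling algorithm must decide how far to trust a larger batch.

Johnson et al. (2020) base this decision on the squared gradient norm $\mu^2$ and the gradient variance $\sigma^2$. With $S$ parallel batches, their AdaScale algorithm multiplies the learning rate by

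$$r=\frac{\sigma^2+\mu^2}{\sigma^2/S+\mu^2},$$

and it counts the step as $r$ single-batch iterations. They prove that this preserves the single-batch convergence bound. In their discussion, they leave open whether AdaScale is close to optimally efficient.

A lower bound with an unspecified constant cannot settle this question. The gain is always within a factor of two of $\min\{S,1+\sigma^2/\mu^2\}$, so such a bound cannot tell it apart from capped linear scaling. Nor can it exclude a method that halves the training time.

In this work, we prove a lower bound that loses no constant. It applies to the class defined by the inequalities that AdaScale's proof uses. This class is larger than the stated one, because the proof uses only one side of smoothness. For this class, in high dimension and with each batch used once, there are three implications:

1. The gain ratio is the exact optimal correction to the learning rate. Momentum, preconditioning, and line searches cannot improve the worst-case error of tuned SGD.
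2. One randomly rotated problem is hardest for all batch-size sequences within a given budget, including sequences chosen during training.
3. With constant variance, exact gains, and the original restriction on $S$, AdaScale needs only one schedule to come within an additive term of the optimal iteration count at every scale.

For the two-sided assumption and $\kappa>48$, a second construction gives the same lower bound with an explicit constant.

## 2 Problem formulation

We minimize $F:\mathbb R^d\to\mathbb R$ starting from $w_0=0$. We write $F^*=\min F$ and assume $F(0)-F^*\le\varepsilon_0$. A random batch $x$ gives a stochastic gradient $g(w,x)$, whose mean we denote by $\nabla F(w)$. Fix $0<\alpha<\beta$ and $V,\varepsilon_0>0$, and let $\kappa=\beta/\alpha$.

**Assumption 1** (PL condition). For all $w$, $\|\nabla F(w)\|^2\ge2\alpha(F(w)-F^*)$.

**Assumption 2** (One-sided smoothness). For all $w,w'$,
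$$F(w')\le F(w)+\langle\nabla F(w),w'-w\rangle+\tfrac\beta2\|w'-w\|^2 .$$

**Assumption 3** (Bounded variance). For all $w$, $\mathbb E\|g(w,x)-\nabla F(w)\|^2\le V$.

Assumption 2 forces $\nabla F$ to be the gradient wherever $F$ is differentiable, but it permits concave kinks. For example, it holds for a minimum of finitely many $\beta$-smooth functions, with $\nabla F$ the gradient of an active one.

Johnson et al. assume that $F$ has a $\beta$-Lipschitz gradient, which we call *two-sided smoothness*. Their proofs use it only through Assumption 2.

**Definition 1.** In iteration $t$, an **algorithm** chooses $S_t\ge1$ points, as any measurable function of earlier answers and a random seed. For each point $w$, it receives $g(w,x)$ from a fresh independent batch, along with the exact value $F(w)$. After its last iteration it returns a point $\hat w$.

We call $S_t$ the *scale*. Letting it vary models elastic training. For prescribed scales $S_0,\dots,S_{N-1}$, the *minimax error* is

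$$\mathcal R=\sup_d\ \inf_{\text{algorithms}}\ \sup_{\text{problems}}\ \mathbb E[F(\hat w)-F^*].$$

*Scaled SGD* makes all $S_t$ queries at $w_t$, averages the answers into $\bar g_t$, and sets $w_{t+1}=w_t-\eta_t\bar g_t$.

*AdaScale* is scaled SGD with $\eta_t=r_t\,\mathtt{lr}(\tau_t)$, where $\tau_t=\sum_{s<t}r_s$. It stops once $\tau_t\ge T_{\rm SI}$. When the variance equals $V$ everywhere, its gain at scale $S$ is

$$r_t=\frac{V+\mathbb E\|\nabla F(w_t)\|^2}{V/S+\mathbb E\|\nabla F(w_t)\|^2}.\tag{1}$$

As in the original analysis, the expectation is over training trajectories. Our only change is to evaluate the schedule at $\tau_t$ rather than $\lfloor\tau_t\rfloor$.

## 3 Optimal training curves

In this section, we describe the hard problem informally, define the optimal training curve, and state our results. Proofs are in Appendix A.

### 3.1 Intuition from two limiting cases

First let $\kappa=1$ and $F(w)=\frac12\|w-c\|^2$. Training then amounts to estimating $c$ from noisy copies. If the squared error is $m$, then in high dimension $S$ further batches remove a fraction $m/(m+V/S)$ of it. Comparing this fraction with its value at $S=1$ gives the gain ratio.

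Next let $V=0$, and let $F$ be half the squared distance to the vertices of a randomly rotated cube:

$$F(w)=\tfrac12\|w\|^2-b\sum_{i=1}^K|\langle u_i,w\rangle|+\tfrac12Kb^2 .$$

Until an algorithm has seen $u_i$, its queries are almost orthogonal to $u_i$. They lie next to a kink, where a tiny perturbation of $F$ can hide $u_i$ from the gradient. The PL condition forces the gradient to reveal only enough directions to account for a fraction $1/\kappa$ of the error.

Our construction combines these two effects. The algorithm estimates a partial vertex from noisy copies, and new coordinates appear only as the estimate improves. We will show that the two fractions multiply.

### 3.2 Definition of the curve

**Definition 2.** The **optimal training curve** for scales $S_0,S_1,\dots$ starts at $\varepsilon_0$ and follows

$$\varepsilon_{t+1}=\Big(1-\frac{p_{S_t}(\varepsilon_t)}{\kappa}\Big)\varepsilon_t,\qquad\text{where}\quad p_S(\varepsilon)=\frac{2\alpha\varepsilon}{2\alpha\varepsilon+V/S}.\tag{2}$$

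For a constant scale $S$ and a target $\varepsilon\in(0,\varepsilon_0)$, let $N_S^*(\varepsilon)$ be the first $t$ with $\varepsilon_t\le\varepsilon$. This count is close to

$$\Lambda_S(\varepsilon)=\kappa\log\frac{\varepsilon_0}{\varepsilon}+\frac{\beta V}{2\alpha^2S}\Big(\frac1\varepsilon-\frac1{\varepsilon_0}\Big).$$

**Proposition 1** (Iteration count). *We have $\Lambda_S(\varepsilon)-\log(\varepsilon_0/\varepsilon)\le N_S^*(\varepsilon)\le\lceil\Lambda_S(\varepsilon)\rceil$.*

When the scale varies, its order matters:

**Proposition 2** (Order of scales). *Among all orderings of $S_0,\dots,S_{N-1}$, the nondecreasing one uniquely minimizes $\varepsilon_N$.*

### 3.3 Theoretical results

We begin with an upper bound, which comes from optimizing the standard one-step analysis of SGD.

**Theorem 1** (Scaled SGD bound). *Given Assumptions 1–3 and any prescribed scales, run scaled SGD with*

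$$\eta_t=\frac{p_{S_t}(\varepsilon_t)}{\beta}=\frac{V+2\alpha\varepsilon_t}{V/S_t+2\alpha\varepsilon_t}\cdot\frac{p_1(\varepsilon_t)}{\beta}.\tag{3}$$

*Then $\mathbb E[F(w_t)-F^*]\le\varepsilon_t$ for all $t$.*

The first factor on the right of (3) is the gain ratio at $\mu^2=2\alpha\varepsilon_t$. The second is the single-batch learning rate at the same error level. The rule needs neither the horizon nor future scales.

Our main result is that this bound cannot be improved.

**Theorem 2** (Lower bound for all algorithms). *For every budget $B$ and $\delta\in(0,1)$, there are a dimension $d$ and a problem satisfying Assumptions 1–3, with*
$$g(w,x)=\nabla F(w)+x,\qquad x\sim\mathcal N\big(0,\tfrac Vd I\big),$$
*such that the following holds. Rotate the problem uniformly at random, and run any algorithm that uses at most $B$ batches. The algorithm may choose its scales adaptively. With probability at least $1-\delta$, for all $t$, every point $w$ that it queries or returns after $t$ iterations satisfies*

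$$F(w)-F^*\ge(1-\delta)\,\varepsilon_t ,$$

*where $\varepsilon_t$ is computed from the scales actually used.*

Letting $\delta\to0$ and applying Theorem 1 gives, for every prescribed sequence of scales,

$$\boxed{\ \mathcal R=\varepsilon_N.\ }$$

Thus $N_S^*(\varepsilon)$ is exactly the least number of iterations that guarantees expected error $\varepsilon$ at scale $S$. The same holds if we require the variance to equal $V$ everywhere, since the hard problem has this property.

AdaScale differs from rule (3) in two ways. Its gain uses the actual gradient norm, and its schedule is indexed by accumulated gain. These differences cost little:

**Theorem 3** (AdaScale iteration bound). *Suppose Assumptions 1 and 2 hold and the variance equals $V$ everywhere. Let $e(\cdot)$ be the inverse function of $\Lambda_1$, and set*

$$\mathtt{lr}(\tau)=p_1(e(\tau))/\beta,\qquad T_{\rm SI}=\Lambda_1(\varepsilon),\qquad\gamma_0=\alpha\,\mathtt{lr}(0)\,(2-\beta\,\mathtt{lr}(0)).$$

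*For every $S\le\gamma_0^{-1}$, AdaScale with gains (1) returns a point of expected error at most $\varepsilon$. Its number of iterations is at most*

$$\Lambda_S(\varepsilon)+\tfrac32\kappa+1\ \le\ N_S^*(\varepsilon)+\tfrac32\kappa+\log(\varepsilon_0/\varepsilon)+1 .$$

The inputs do not depend on $S$. The condition $S\le\gamma_0^{-1}$ is the one in Theorem 2 of Johnson et al., applied to the initial learning rate.

Theorems 1 and 3 also hold under two-sided smoothness, which implies Assumption 2. For that smaller class, we prove a lower bound that is not exact.

**Theorem 4** (Lower bound with two-sided smoothness). *Let $\kappa>48$, and fix scales $S_0,\dots,S_{N-1}$. Consider problems that satisfy Assumption 1, have a $\beta$-Lipschitz gradient, and have variance $V$ everywhere. Their minimax error satisfies*

$$\varepsilon_N'\le\mathcal R\le\varepsilon_N,$$

*where $\varepsilon_t'$ follows (2) from $\varepsilon_0$ with $\kappa$ replaced by $\kappa/48$.*

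By Proposition 1, every algorithm for this class needs at least $\Lambda_S(\varepsilon)/48-\log(\varepsilon_0/\varepsilon)$ iterations. When $\kappa\ge96$ and $\varepsilon\le\varepsilon_0/2$, the count in Theorem 3 is therefore optimal up to an absolute factor under the original assumptions.

### 3.4 Practical considerations

The additive term in Theorem 3 can be small in relative terms. Take $\kappa=100$, $V=200\alpha\varepsilon_0$, $\varepsilon=10^{-3}\varepsilon_0$, and $S=1000$, so that $\gamma_0^{-1}>5000$. Under Assumptions 1–3, any algorithm needs at least 10,674 iterations. AdaScale uses at most 10,831, an excess below 1.5%. Linear scaling of the same schedule would start with a learning rate near $10/\beta$, well above the stability threshold $2/\beta$.

The variance condition in Theorem 3 is needed. If the gradients are noiseless, the gain is 1, and AdaScale runs the full single-batch schedule at every scale. The theorem also concerns exact gains, so it does not cover the moving-average estimates used in implementations.

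Finally, our lower bounds are worst-case statements about the training objective in high dimension. They do not cover methods such as SVRG, which evaluate one batch at several points.

## 4 Relation to prior work

Learning rates of the form (3) arise from one-step quadratic models in Schaul et al. (2013) and McCandlish et al. (2018). The inequality behind Theorem 1 is standard in PL analyses (Karimi et al., 2016; Johnson et al., 2020). Choosing steps to minimize a recursive error bound appears in Yousefian et al. (2012). These works do not bound the performance of arbitrary algorithms.

For smooth PL objectives with exact gradients, Yue et al. (2023) prove an $\Omega(\kappa\log(1/\varepsilon))$ lower bound. Masiha et al. (2026) prove order-wise lower bounds under PL-type conditions, including for randomized methods with bounded-variance gradients. We do not claim the orders of the two terms in $\Lambda_1$ as new. For parallel training, Woodworth et al. (2018) give lower bounds for convex problems. Tyurin (2024) treats stationary points under arbitrary time-varying resources. Both results hold up to constants.

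Exact complexities are known for several noiseless classes (Drori, 2017; Guille-Escuret et al., 2022). For smooth convex stochastic problems, Grimmer and Shen (2026) and Condat and Richtárik (2026) find exact worst cases of SGD and proximal SGD over families of schedules. To our knowledge, Theorem 2 is the first lower bound for a stochastic PL class that is exact at every horizon and applies to all algorithms.

Our proofs borrow several tools. Random rotations that hide directions are used by Woodworth and Srebro (2017) and Carmon et al. (2020). Lemma 2 is a variational form of the Kalman recursion for a random walk. Theorem 4 uses a chain with shrinking links, in the spirit of Yue et al., together with the Bernoulli masking of Arjevani et al. (2023). The new ingredient in Theorem 2 is the perturbed cube, which reveals coordinates only when the PL condition requires it.

## 5 Discussion

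For the inequalities that AdaScale's analysis uses, the gain ratio describes the exact value of a larger batch. A better worst-case guarantee must rely on something more, such as a lower bound on curvature, low dimension, or batch reuse.

The results also bear on warm-up. At a fixed scale, the optimal gain in (3) increases during training, as Johnson et al. observe empirically. The optimal learning rate itself decreases. Assumptions 1–3 therefore call for a rising gain, but they do not call for a rising learning rate.

The exact constant under two-sided smoothness remains open. It cannot always agree with (2), because noiseless gradient descent then contracts faster than $1-1/\kappa$ (Abbaszadehpeivasti et al., 2023). Theorem 4 limits how large the improvement can be.

## Appendix A: Proofs

We prove two lemmas in §A.1, the theorems in §A.2–A.5, and the propositions in §A.6–A.7. Throughout, $m_t=2\alpha\varepsilon_t$ and $p_t=p_{S_t}(\varepsilon_t)$.

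Replacing $F(w)$ and $g(w,x)$ by $F(sw)$ and $s\,g(sw,x)$ multiplies $\alpha,\beta,V$ by $s^2$ and preserves (2). In the lower bounds we may therefore take $\beta=1$.

### A.1 Key lemmas

Let $u_1,\dots,u_K$ be the first $K$ coordinate vectors. In both constructions, a batch consists of $\xi\sim\mathcal N(0,I/d)$ and an independent uniform variable $U\in[0,1]$.

The algorithm faces the objective $F(O^\top\cdot)$ and the gradients $Og(O^\top\cdot,x)$, where $O$ is a uniformly random orthogonal matrix. We describe its points and answers in *unrotated* coordinates, that is, after multiplying by $O^\top$. A *proposed point* is a query or the output.

**Lemma 1.** *Fix $B$, $K$, and $\rho,\delta\in(0,\frac12]$. For all sufficiently large $d$ and any algorithm using at most $B$ batches, there are at most $B+1$ random unit vectors $\zeta_k$ with the following properties.*

*(i) Each proposed point is a linear combination of the $\zeta_k$ and the gradient answers from earlier iterations.*

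*(ii) Conditionally on the variables $U$, the following holds with probability at least $1-\delta$. Every linear combination $v$ of the $u_i$, $\xi_k$, and $\zeta_k$, with coefficient vector $a$, satisfies*
$$\|v\|^2\ge(1-\rho)\|a\|^2.\tag{4}$$
*If the coefficients of $u_{j+1},\dots,u_K$ vanish, then also*
$$\sum_{i=j+1}^K\langle v,u_i\rangle^2\le2\rho^2\|v\|^2.\tag{5}$$

*Proof.* Condition on the algorithm's seed and the variables $U$. We expose $O$ gradually. In each iteration, we first apply $O^\top$ to the algorithm's points, one at a time. This determines their function values. We then draw the noise vectors and apply $O$ to the unrotated answers.

Let $Z$ be the span of the unrotated points and answers handled so far. Each operation applies $O$ or $O^\top$ to a vector determined by the history. By invariance of Haar measure and induction, the conditional law of $O$ is uniform among orthogonal matrices with the known restriction to $Z$.

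If a new unrotated point lies outside $Z$, let $\zeta_k$ be its normalized component in $Z^\perp$. This gives (i).

Given the history, $\zeta_k$ is uniform on the unit sphere of $Z^\perp$, and $\dim Z\le2B$. Its second moment matrix is thus at most $I/(d-2B)$. Each $\xi_k$ has conditional second moment matrix $I/d$, and $\mathbb E(\|\xi_k\|^2-1)^2=2/d$. The Gram matrix $G$ of all the $u_i,\xi_k,\zeta_k$ therefore satisfies

$$\mathbb E\|G-I\|_{\rm F}^2\le\frac{2(K+2B+1)^2}{d-2B}.$$

For large $d$, Markov's inequality gives $\|G-I\|_{\rm op}\le\rho$ with probability at least $1-\delta$. This implies (4). The inner products in (5) are entries of $(G-I)a$, so their squares sum to at most $\rho^2\|a\|^2\le2\rho^2\|v\|^2$. ∎

**Lemma 2.** *Let $\beta=1$, $z_{-1}=0$, and $z_t=2\varepsilon_0-2(1-\alpha)\varepsilon_t$. For all $y\in\mathbb R$ and $x_0,\dots,x_{t-1}\ge0$,*

$$\sum_{i=0}^t(z_i-z_{i-1})\Big(y-\sum_{s=i}^{t-1}x_s\Big)_+^2+\sum_{s=0}^{t-1}\frac V{S_s}x_s^2\ \ge\ m_t\,y_+^2 .$$

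*Proof.* For $t=0$, equality holds because $z_0=m_0$. For the inductive step, note that $z_{t+1}-z_t=(1-\alpha)p_tm_t$. Applying the hypothesis to $y-x_t$, the left side at $t+1$ is at least

$$(1-\alpha)p_tm_t\,y_+^2+m_t(y-x_t)_+^2+\frac V{S_t}x_t^2 .$$

Since $(y-x_t)_++x_t\ge y_+$, Cauchy–Schwarz bounds the sum of the last two terms below by

$$\frac{y_+^2}{1/m_t+S_t/V}=(1-p_t)m_t\,y_+^2 .$$

The total is at least $(1-\alpha p_t)m_ty_+^2=m_{t+1}y_+^2$. ∎

### A.2 Proof of Theorem 1

Write $f_t=\mathbb E[F(w_t)-F^*]$ and $M_t=\mathbb E\|\nabla F(w_t)\|^2$. Assumption 2 implies $M_t\le2\beta f_t$, so these quantities are finite by induction. Assumptions 2 and 3 give

$$f_{t+1}\le f_t-\eta_tM_t+\tfrac\beta2\eta_t^2(M_t+V/S_t).\tag{6}$$

We have $\eta_t\le1/\beta$ and $M_t\ge2\alpha f_t$, so

$$f_{t+1}\le\big(1-\alpha\eta_t(2-\beta\eta_t)\big)f_t+\tfrac\beta2\eta_t^2V/S_t .$$

The coefficient of $f_t$ is at least $1-1/\kappa>0$. If $f_t\le\varepsilon_t$, it follows that

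$$f_{t+1}\le\varepsilon_t-\eta_tm_t+\tfrac\beta2\eta_t^2(m_t+V/S_t)=\varepsilon_t-\frac{p_tm_t}{2\beta}=\varepsilon_{t+1}.\qquad∎$$

### A.3 Proof of Theorem 2

Take $\beta=1$ and $\delta<\frac14$. We construct a problem with PL constant $(1-4\delta)\alpha$ and one-sided smoothness $1+\delta$, and we prove the lower bound $(1-\delta)^2\varepsilon_t$.

This suffices. To meet given constants $(\alpha,\beta)$, apply the construction to $(\alpha/(1-4\delta),\ \beta/(1+\delta))$ and take $\delta$ small. The curve (2) is continuous in these constants, and only finitely many scale sequences fit the budget.

**The objective.** Let $h=2\varepsilon_0/K$ and $b=\sqrt h$. Since $m_t\ge m_0(1-\alpha)^B$, we can choose $K$ so large that every scale sequence within the budget satisfies

$$(1-\tfrac\delta2)(m_t-h)\ge(1-\delta)\Big(m_t+\frac{\alpha h}{1-\alpha}\Big).\tag{7}$$

For $0\le j\le K$, define

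$$\mathcal C_j=\Big\{b\sum_{i\le j}\pm u_i\Big\},\quad D_j(w)=\operatorname{dist}(w,\mathcal C_j)^2,\quad\phi_j=\frac{(K-j)h}2,\quad L_j=\frac{2\alpha\phi_j}{1-\alpha},$$

and

$$Q_j(w)=\phi_j+\tfrac12D_j(w)=\varepsilon_0+\tfrac12\|w\|^2-b\sum_{i\le j}|\langle u_i,w\rangle|.\tag{8}$$

The functions $Q_j$ are nonincreasing in $j$. The threshold $L_j$ is chosen so that $D_j\ge2\alpha Q_j$ exactly when $D_j\ge L_j$.

Fix a smooth nondecreasing function $\chi$ that equals 0 on $(-\infty,1-2\delta]$ and 1 on $[1-\delta,\infty)$. For a small $\lambda>0$, let

$$G_{-1}=\tfrac{1-\delta}2\|w\|^2+2\varepsilon_0,\qquad G_j=Q_j-(K-j)\lambda\,\chi(D_j/L_j)\quad(0\le j<K),\qquad G_K=Q_K .$$

Our objective is $F=\min_{-1\le j\le K}G_j$. We choose $\lambda$, independently of $d$, so that for all $0\le j<K$:

- (a) $\lambda\le\delta h/2$, which gives $G_j\ge(1-\delta)Q_j$;
- (b) $2(K-j)\lambda\sup\chi'\le\delta L_j$;
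- (c) the Hessian of $w\mapsto(K-j)\lambda\chi(\|w\|^2/L_j)$ has operator norm at most $\delta$.

By (b), $G_j$ is an increasing function of $D_j$. It is therefore a minimum of smooth functions, one for each $c\in\mathcal C_j$, obtained by replacing $D_j$ with $\|w-c\|^2$. By (c), each of these is $(1+\delta)$-smooth.

The *level* of $w$ is the largest $j$ with $G_j(w)=F(w)$. We let $\nabla F(w)$ be the gradient of an active smooth function at that level, breaking ties in a fixed order. Assumption 2 then holds with constant $1+\delta$, and

$$\nabla F(w)=\theta\,(w-c),\qquad\theta\in[1-\delta,1].\tag{9}$$

Here $c$ is a nearest point of $\mathcal C_j$, or $c=0$ at level $-1$. By (a), $F\ge0$. Also, $F$ vanishes on $\mathcal C_K$, and $F(0)\le Q_K(0)=\varepsilon_0$. We set $g=\nabla F+\sqrt V\xi$.

**The PL condition.** There are three cases.

- At level $K$, we have $\|\nabla F\|^2=2F$.
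- At a level $0\le j<K$, we have $G_j<G_K\le Q_j$. Hence $\chi(D_j/L_j)>0$, and so $D_j>(1-2\delta)L_j$. This gives $F\le Q_j\le D_j/(2\alpha(1-2\delta))$, while $\|\nabla F\|^2\ge(1-\delta)^2D_j$.
- At level $-1$, we have $G_{-1}<G_K\le\varepsilon_0+\frac12\|w\|^2$. Hence $\varepsilon_0<\frac\delta2\|w\|^2$. This gives $F\le\frac{1+\delta}2\|w\|^2$, while $\|\nabla F\|^2=(1-\delta)^2\|w\|^2$.

In each case, $\|\nabla F\|^2\ge2\alpha(1-4\delta)F$.

**The algorithm's progress.** For $j\ge0$, (8) gives $G_j\ge\frac12\|w\|^2-\sqrt{2\varepsilon_0}\|w\|-K\lambda$. There is thus a radius $W$, independent of $d$, outside which every point has level $-1$. Choose $\rho\le\delta/2$ with $2\sqrt{\varepsilon_0}\,\rho W<\lambda$. We work on the event of Lemma 1(ii), where the rest of the argument is deterministic.

Let $j_t=\lfloor z_t/h\rfloor$, with $z_t$ as in Lemma 2. This sequence is nondecreasing, $j_t<K$, and

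$$(1-\alpha)\varepsilon_t\le\phi_{j_t}\le(1-\alpha)\varepsilon_t+h/2.\tag{10}$$

We prove by induction that every point $w$ proposed after $t$ iterations has level at most $j_t$.

By (9) and the inductive hypothesis, an answer from iteration $s<t$ equals a multiple of its query minus

$$v_k=\theta_kc_k-\sqrt V\xi_k .$$

Here $\theta_kc_k$ is a combination of $u_1,\dots,u_{j_s}$ with coefficients of magnitude at most $b$. Applying Lemma 1(i) recursively, we can write $w$ as $\sum_ka_kv_k$ plus a combination of the $\zeta_k$.

Let $x_s$ be the sum of $|a_k|$ over the answers from iteration $s$, and define

$$y(z)=\Big(1-\sum_{s<t:\ z_s\ge z}x_s\Big)_+ .$$

This function is nondecreasing and takes values in $[0,1]$.

Fix $c\in\mathcal C_{j_t}$ and expand $w-c$ in the vectors of Lemma 1. Iteration $s$ contributes to $u_i$ only if $ih\le z_s$. For $i\le j_t$, the coefficient of $u_i$ therefore has magnitude at least $b\,y(ih)$. The squared coefficients of the noise vectors from iteration $s$ sum to at least $Vx_s^2/S_s$. So the squared norm of the coefficient vector is at least

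$$h\sum_{i=1}^{j_t}y(ih)^2+\sum_{s<t}\frac V{S_s}x_s^2\ \ge\ \int_0^{z_t}y(z)^2\,dz-h+\sum_{s<t}\frac V{S_s}x_s^2\ \ge\ m_t-h .$$

The last step is Lemma 2 with $y=1$. Combining this with (4), (7), and (10) yields

$$D_{j_t}(w)\ge(1-\rho)(m_t-h)\ge(1-\delta)L_{j_t}.\tag{11}$$

If $\|w\|>W$, then $w$ has level $-1$. Otherwise, (5) gives $b\sum_{i>j_t}|\langle u_i,w\rangle|\le2\sqrt{\varepsilon_0}\,\rho W<\lambda$. For every $j>j_t$, it follows that

$$G_j(w)>Q_{j_t}(w)-\lambda-(K-j)\lambda\ge Q_{j_t}(w)-(K-j_t)\lambda=G_{j_t}(w).$$

The equality holds because (11) makes $\chi=1$. The level of $w$ is thus at most $j_t$, which completes the induction.

**The error.** At level $-1$, we have $F(w)\ge2\varepsilon_0$. At a level $0\le j\le j_t$, (a), (11), and (10) give

$$F(w)\ge(1-\delta)Q_{j_t}(w)\ge(1-\delta)^2\Big(\phi_{j_t}+\frac{L_{j_t}}2\Big)=(1-\delta)^2\frac{\phi_{j_t}}{1-\alpha}\ge(1-\delta)^2\varepsilon_t .\qquad∎$$

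### A.4 Proof of Theorem 3

Define $f_t$ and $M_t$ as in §A.2. Let $n(\tau)=2\alpha e(\tau)$ and $n_t=n(\tau_t)$. Since $\Lambda_S'(\varepsilon)=-\kappa/(\varepsilon\,p_S(\varepsilon))$, we have

$$-e'(\tau)=\frac{n(\tau)^2}{2\beta(n(\tau)+V)} .$$

Hence $e$ is decreasing and convex. Write $l_t=\mathtt{lr}(\tau_t)$ and

$$\gamma_t=\alpha l_t(2-\beta l_t)=\frac{n_t(n_t+2V)}{\kappa(n_t+V)^2}\le\gamma_0 .$$

**The error.** Substituting $\eta_t=r_tl_t$ and (1) into (6) gives

$$f_{t+1}\le f_t-r_t\big[l_tM_t-\tfrac\beta2l_t^2(M_t+V)\big].$$

The bracket is affine in $M_t$ with slope $\gamma_t/(2\alpha)$, and it equals $-e'(\tau_t)$ at $M_t=n_t$. Define the slack $s_t=e(\tau_t)-f_t$. Convexity gives $e(\tau_{t+1})\ge e(\tau_t)+r_te'(\tau_t)$, so

$$s_{t+1}-s_t\ge\frac{r_t\gamma_t}{2\alpha}(M_t-n_t).\tag{12}$$

Assumption 1 gives $M_t-n_t\ge-2\alpha s_t$, and hence $s_{t+1}\ge(1-r_t\gamma_t)s_t$. Since $s_0\ge0$ and $r_t\gamma_t\le S\gamma_0\le1$, every $s_t$ is nonnegative. When AdaScale stops after $N$ iterations, $f_N\le e(\tau_N)\le\varepsilon$.

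**The iteration count.** The function $H(M)=(M+V/S)/(M+V)$ is concave and nondecreasing, and $r_tH(M_t)=1$. Its tangent at $n_t$, together with (12), gives

$$1\le r_tH(n_t)+\omega_t(s_{t+1}-s_t),\qquad\omega_t=\frac{2\alpha H'(n_t)}{\gamma_t}=\frac{2\beta V(1-1/S)}{n_t(n_t+2V)}.\tag{13}$$

Let $T=N-1$, so that $\tau_T<T_{\rm SI}$. We sum (13) over $t<T$.

The weights $\omega_t$ are nonnegative and nondecreasing, with $\omega_t\le\beta/n_t$. Also $0\le s_t\le n_t/(2\alpha)$. Therefore

$$\sum_{t<T}\omega_t(s_{t+1}-s_t)\le\omega_Ts_T\le\kappa/2 .$$

Since $H(n(\tau))$ is nonincreasing and $r_t\le S$,

$$\sum_{t<T}r_tH(n_t)\le\int_0^{T_{\rm SI}}H(n(\tau))\,d\tau+S\big(H(n_0)-H(0)\big).$$

The integral equals $\Lambda_S(\varepsilon)$, because the derivative of $\Lambda_S(e(\tau))$ is $H(n(\tau))$. The last term is at most $Sn_0/(n_0+V)\le S\kappa\gamma_0\le\kappa$. Thus $N-1\le\Lambda_S(\varepsilon)+\frac32\kappa$. Proposition 1 gives the second inequality in the theorem. ∎

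### A.5 Proof of Theorem 4

The upper bound is Theorem 1. For the lower bound, take $\beta=1$ and $\alpha<1/48$. We construct a $(1+\delta)$-smooth problem on which the expected error, averaged over rotations, is at least $(1-\delta)^2\varepsilon_N'$. Continuity then gives the theorem, as in §A.3.

**The objective.** Define

$$q=1-16\alpha>\tfrac23,\qquad A=\frac3{256\alpha}-\frac9{512}\ge\frac1{100\alpha},\qquad\ell_k=\varepsilon_0q^k,\qquad b_j=\sqrt{\ell_{j-1}/A}.$$

Let $\mathcal K$ be the box of points $c=\sum_{j=1}^Kb_j\theta_ju_j$ with $\theta\in[0,1]^K$. With the conventions $\theta_0=1$ and $\theta_{K+1}=0$, set

$$\phi(c)=\frac14\sum_{j=1}^Kb_j^2\Big[\frac34-\theta_j\Big(\theta_{j-1}-\frac14\Big)\Big],\qquad F_0(w)=\min_{c\in\mathcal K}\Big\{\phi(c)+\frac12\|w-c\|^2\Big\}.$$

Each bracket lies in $[0,1]$, and all vanish when $\theta\equiv1$. Hence $\min F_0=0$. The choice $\theta=(\frac3{16},0,\dots,0)$ shows that $F_0(0)\le Ab_1^2=\varepsilon_0$.

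The Hessian of $\phi$ is tridiagonal, with zero diagonal and off-diagonal entries $-\sqrt q/4$. Its norm is at most $\frac12$. Thus $\Phi(w)=\frac12\|w\|^2-F_0(w)$ is the conjugate of a $\frac12$-strongly convex function on $\mathcal K$. It is convex and 2-smooth, and its gradient is the unique minimizer $c(w)$. It follows that $F_0$ is 1-smooth, with $\nabla F_0(w)=w-c(w)$.

The minimizer is characterized by

$$\theta_j=\operatorname{clip}_{[0,1]}\Big(\frac{\langle u_j,w\rangle}{b_j}+\frac14\Big(\theta_{j-1}+q\theta_{j+1}-\frac14\Big)\Big),\qquad1\le j\le K.\tag{14}$$

**The PL condition.** If $\theta\equiv1$, then $\phi(c)=0$. Otherwise, let $j$ be the first index with $\theta_j<1$. Then (14) gives $\langle u_j,c-w\rangle\ge3b_j/16$. The brackets before $j$ vanish, so

$$\phi(c)\le\frac{b_j^2}{4(1-q)}\le\frac4{9\alpha}\|\nabla F_0\|^2 .$$

In both cases, $F_0\le(\frac4{9\alpha}+\frac12)\|\nabla F_0\|^2\le\frac1{2\alpha}\|\nabla F_0\|^2$.

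**Hidden coordinates.** Let $k\le N\le K-2$ and $\rho_0\le\frac1{80}$. Suppose that

$$|\langle u_j,w\rangle|\le\rho_0b_j\quad\text{for all }k<j\le K.\tag{15}$$

Fix $\theta_1,\dots,\theta_k$ at their optimal values. The equations (14) for $j>k$ are solved by

$$\theta_{k+1}=\operatorname{clip}_{[0,1]}\Big(\frac{\langle u_{k+1},w\rangle}{b_{k+1}}+\frac14\Big(\theta_k-\frac14\Big)\Big)\le\frac15,\qquad\theta_j=0\quad(j\ge k+2),\tag{16}$$

because $\rho_0+\frac14(\frac15-\frac14)\le0$. By strong convexity, these are the optimal values.

Dropping the terms with $j\le k$ and minimizing over $\theta_{k+1}$ gives

$$F_0(w)\ge\frac3{16}\sum_{j=k+1}^Kb_j^2-\Big(\frac9{512}+\frac{3\rho_0}{16}\Big)b_{k+1}^2\ge(1-\delta)\ell_k .\tag{17}$$

The last inequality holds for all $k\le N$ once $K$ is large and $\rho_0$ is small.

**Distant points.** Let $\Gamma$ be a smooth function with values in $[0,1]$ that equals 1 on $[0,1]$ and 0 on $[2,\infty)$. Our objective is

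$$F(w)=\tfrac12\|w\|^2-\Gamma(\|w\|/W)\,\Phi(w).$$

The gradient of $\Phi$ is bounded independently of $d$. For $\|w\|\ge W$, we thus have $F=\frac12\|w\|^2+O(\|w\|)$ and $\nabla F=w+O(1)$. Almost everywhere, $\nabla^2F=I-\Gamma\nabla^2\Phi+O(1/W)$.

For large $W$, independent of $d$, it follows that $F$ is $(1+\delta)$-smooth and satisfies Assumption 1. It equals $F_0$ inside radius $W$ and is at least $\varepsilon_0$ outside. Its gradient is a multiple of $w$ minus $\Gamma c(w)$.

**The noise.** Let $a_j=b_j/5$ and $\pi_j=a_j^2/(a_j^2+V)$. At a point $w$, let $j$ be the last index with $\theta_j>0$. If this index exists and $\theta_j\le\frac15$, multiply coordinate $j$ of $c(w)$ in the gradient by $\mathbb 1[U\le\pi_j]/\pi_j$.

The result is unbiased, with variance at most $a_j^2(1/\pi_j-1)=V$. At every $w$, add the multiple of $\xi$ that makes the variance exactly $V$.

**The algorithm's progress.** Let $k_0=0$. Set $k_{t+1}=k_t+1$ if some batch in iteration $t$ has $U\le\pi_{k_t+1}$, and set $k_{t+1}=k_t$ otherwise. This process depends only on the variables $U$.

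Apply Lemma 1 with $2\sqrt2\,\rho W\le\rho_0b_K$, and work on its event. We claim that every point proposed after $t$ iterations is a combination of $u_1,\dots,u_{k_t}$, the noise vectors, and the $\zeta_k$.

This holds for $t=0$. Suppose it holds for $t$, and consider a query $w$. If $\|w\|>2W$, then $\Gamma=0$ and the answer introduces no new $u_j$. Otherwise (5) gives (15) with $k=k_t$. By (16), the answer can introduce only $u_{k_t+1}$, and only if $U\le\pi_{k_t+1}$. Lemma 1(i) now gives the claim for $t+1$.

The event of Lemma 1 has probability at least $1-\delta$ conditionally on the variables $U$. By (17), therefore,

$$\mathbb E[F(\hat w)]\ge(1-\delta)^2\,\mathbb E[\ell_{k_N}].$$

**Comparison with the curve.** Let $Y_t=1/\ell_{k_t}$ and $x=2\alpha\ell_{k_t}S_t/V$. We have $a_{k+1}^2=\ell_k/(25A)\le4\alpha\ell_k$ and $1-\pi_j\ge e^{-a_j^2/V}$. Given $k_t$, the probability of advancing is thus at most

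$$1-e^{-2x}\le\frac{2x}{1+x}=2p_{S_t}(\ell_{k_t}).$$

An advance multiplies $Y_t$ by $1/q\le1+24\alpha$. Hence

$$\mathbb E[Y_{t+1}\mid Y_t]\le\Psi_t(Y_t),\qquad\Psi_t(y)=y+\frac{48\alpha\,y}{1+Vy/(2\alpha S_t)} .$$

The function $\Psi_t$ is increasing and concave. Since $1/(1-s)\ge1+s$ for $0\le s<1$, we also have $1/\varepsilon'_{t+1}\ge\Psi_t(1/\varepsilon_t')$. Jensen's inequality and induction give $\mathbb E[Y_N]\le1/\varepsilon_N'$. Finally, $\mathbb E[\ell_{k_N}]\ge1/\mathbb E[Y_N]\ge\varepsilon_N'$. ∎

### A.6 Proof of Proposition 1

Write $x=p_t/\kappa$. From (2),

$$\Lambda_S(\varepsilon_{t+1})-\Lambda_S(\varepsilon_t)=-\kappa\log(1-x)+\frac{1-p_t}{1-x}\ge p_t+(1-p_t)=1 .$$

This gives the upper bound. Since $-\log(1-x)\le x/(1-x)$, one step increases $\Lambda_S(\varepsilon_t)-\log(\varepsilon_0/\varepsilon_t)$ by at most

$$\frac{(\kappa-1)x+1-p_t}{1-x}=1 .$$

That expression is zero at $\varepsilon_0$ and decreasing in $\varepsilon_t$, which gives the lower bound. ∎

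### A.7 Proof of Proposition 2

Start at error $\varepsilon$, and let $k=1/\kappa$, $p=p_S(\varepsilon)$, and $p'=p_{S'}(\varepsilon)$. A step at scale $S$ followed by a step at scale $S'$ multiplies the error by

$$(1-kp)\Big(1-\frac{kp'(1-kp)}{1-kpp'}\Big).$$

Subtracting the factor for the opposite order leaves

$$\frac{k^2(1-k)\,pp'\,(p-p')}{1-kpp'},$$

which is negative when $S<S'$. Each later step of (2) is strictly increasing in its input, with derivative $1-kp_t(2-p_t)>0$. Swapping any adjacent decreasing pair of scales therefore strictly lowers $\varepsilon_N$. ∎
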